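# Unordered Subset Choices with Random Quotas Suffice to Learn Every Item-Level Random Utility Model in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A general random utility model allows arbitrary heterogeneity and correlation in how individuals value $n$ items. Published algorithms that learn such a model on all choice sets from single choices use exponentially many observations. We show that subset choices remove this obstacle. We assume that utilities add across items and that each individual selects her best items up to a known quota, set independently of her preferences. She is observed once, and her selection is unordered.

Using the universal choice set and uniformly random choice sets, with random quotas, $O(n^3/\varepsilon^2)$ observations give a polynomial-time predictor for the probability of every selection from every choice set, with additive error $\varepsilon$. If nobody finds more than $D$ items acceptable, $O(nD^2/\varepsilon^2)$ observations suffice. Both bounds are optimal among non-adaptive designs. We also determine how large the subsets must be. For unrestricted populations, accuracy $1/n$, and quotas at most $d$, polynomially many observations suffice if and only if $d=\Omega(n)$, even with adaptivity. For $d\ge14\sqrt{n\ln n}$, the non-adaptive complexity in this setting is $n^{\Theta(n/d)}$.

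## 1 INTRODUCTION

A main use of a choice model is to predict behavior on choice sets that were never offered. A retailer wants to know what will sell from a new assortment, and a Web service wants to know what will be selected from a new slate. Logit models make such predictions from few parameters, at the price of rigid substitution patterns. A general random utility model imposes no such pattern, but the best published algorithms for learning it on all choice sets use exponentially many single choices [4, 5].

People often select several items at once. Benson, Kumar, and Tomkins [2] model this by drawing a size and then a utility-maximizing subset of that size. They treat both universal and variable choice sets, and they control the exponential number of subsets with a logit form and sparse corrections. We keep their two-stage structure and ask whether subset data make a parametric form unnecessary.

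Our individuals have no bundle-specific corrections. Instead, their item utilities follow an arbitrary joint distribution. On a single choice set, this is essentially the size-independent model of Falmagne and Regenwetter [9].

It is not evident that subsets help. A selection does not say which of its members is best, and we cannot ask the same individual again. Selections from the universal choice set do not even determine pairwise preferences. A random choice set, meanwhile, almost never resembles the one that we will be asked about.

Together, however, these two kinds of data give an exact formula. Suppose for now that individuals rank all items. Let $X$ be a selection from the universe, with size uniform on $\{0,\dots,n\}$. Let $X'$ be a selection from a uniformly random choice set $C$, with size uniform on $\{0,\dots,|C|\}$. We prove that for all $\emptyset\ne S\subsetneq T$,

$$
\Pr[S\text{ is the best }|S|\text{-subset of }T]=(n+1)\Pr[X\cap T=S]-2\,\mathbb E\Big[(|C|+1)(-1)^{|(X'\triangle S)\cap T\cap C|}\Big].\tag{1}
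$$

The data do not depend on $S$ or $T$, and each observation contributes a term of size $O(n)$. One polynomial-size dataset therefore answers all of these questions at once.

Under additive utilities and independently set quotas, our results are as follows.

(i) **Identification.** Subset choices from $n+1$ choice sets determine behavior on all choice sets, and at least $n-2$ are necessary. Single choices require every choice set with two or more items (Section 3).

(ii) **Optimal learning.** If each individual accepts at most $D$ items, the non-adaptive sample complexity of learning all choice probabilities to additive error $\varepsilon$ is $\Theta(nD^2/\varepsilon^2)$, and predictions take polynomial time. The case $D=n$ places no restriction on the population (Section 4).

(iii) **The role of subset size.** For $D=n$ and $\varepsilon=1/n$, polynomial learning is possible exactly when quotas can reach a constant fraction of $n$. For fixed $D$ and small fixed $\varepsilon$, $O(n)$ subset choices suffice, while $\Omega(n^{D-2})$ single choices are necessary even with adaptivity (Section 5).

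## 2 SUBSET CHOICE UNDER GENERAL RANDOM UTILITY

We first describe the model and then the learning problem. We write $W+i$ for $W\cup\{i\}$ and $W-i$ for $W\setminus\{i\}$.

### 2.1 The quota model

Let $\mathcal U$ be a universe of $n$ items. An individual draws item utilities from an arbitrary joint distribution with no ties or zeros. The utility of a subset is the sum of the utilities of its items. Given a choice set $C\subseteq\mathcal U$ and a *quota* $s$, she selects the best subset of $C$ with at most $s$ items.

Her behavior depends only on her *list* $L$, which contains her positive-utility items in decreasing order of utility. Her selection $X(L,C,s)$ is the set of the first $s$ items of $L$ that lie in $C$, or all of $L\cap C$ if there are fewer than $s$.

A *population* is a distribution over lists. It has *depth* $D$ if all lists have length at most $D$. Depth $n$ includes every distribution over full rankings, and quota $1$ then gives the classical random utility model [3]. Write

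$$P(S\mid T,s)=\Pr[X(L,T,s)=S],\qquad P(S\mid T)=P(S\mid T,|S|).$$

Note that $P(S\mid T,s)$ is zero when $s<|S|$ and equals $\Pr[L\cap T=S]$ when $s>|S|$. Also, $P(\emptyset\mid T)=1$.

For any one choice set and quota $s$, every distribution over $s$-subsets arises from some population. Thus the model allows arbitrary co-occurrence patterns, which it attributes to correlated tastes.

### 2.2 The learning problem

A *query* $(C,s)$ returns the unordered set $X(L,C,s)$ for a fresh, independent list $L$. A learner is *non-adaptive* if it fixes all queries before seeing any answers. It *$\varepsilon$-learns depth $D$* if, for every population of depth $D$, with probability at least $2/3$ its output satisfies

$$|\widehat P(S\mid T,s)-P(S\mid T,s)|\le\varepsilon\quad\text{for all }S\subseteq T\subseteq\mathcal U\text{ and all }s.$$

The output is a predictor and need not be a population. Our lower bounds hold even if accuracy is required only for $s=1$. Throughout, $2\le D\le n$ and $0<\varepsilon\le1/100$.

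**Observation 2.1.** *Selections from the universal choice set, at all quotas, do not determine pairwise choice probabilities.*

For example, compare the uniform distribution on $abc,bca,cab$ with the uniform distribution on $acb,bac,cba$. At each quota, both give a uniformly random subset of that size. Yet $P(\{a\}\mid\{a,b\})$ is $2/3$ in the first population and $1/3$ in the second.

## 3 NEARLY UNIVERSAL CHOICE SETS

Removing one item at a time resolves this ambiguity. For $i\notin W$, let $b(W,i)$ be the probability that $i$ is listed and that the set of items preceding it is exactly $W$. For full rankings, these numbers are the Block–Marschak polynomials [3, 8], usually computed as alternating sums over as many as $2^{n-1}$ choice sets. With subset choices, three terms suffice.

**Theorem 3.1.** *For every population and every $i\notin W$,*

$$b(W,i)=P(W\mid\mathcal U)+P(W+i\mid\mathcal U)-P(W\mid\mathcal U-i).\tag{2}$$

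*Consequently, the selection probabilities on $\mathcal U$ and the $n$ sets $\mathcal U-i$ determine those on every choice set. Any family of choice sets with this property has at least $n-2$ members.*

*Proof.* Call a set a prefix if it consists of the first several items of a list. The set $W$ is a prefix of $L$ with $i$ deleted exactly when $W$ or $W+i$ is a prefix of $L$. Both are prefixes exactly when $i$ immediately follows $W$. Inclusion–exclusion gives (2).

For nonempty $S$, splitting according to the last listed member of $S$ gives

$$P(S\mid T)=\sum_{j\in S}\ \sum_{W:\,W\cap T=S-j}b(W,j).$$

Splitting according to the next listed member of $T$, if there is one, gives

$$\Pr[L\cap T=S]=P(S\mid T)-\sum_{j\in T\setminus S}\ \sum_{W:\,W\cap T=S}b(W,j)$$

for every $S\subseteq T$. Hence $b$ determines all selection probabilities.

For the lower bound, consider full rankings. As in Fiorini [11], regard $b(W,i)$ as flow on the edge $W\to W+i$ of the subset lattice. By path decomposition, the possible vectors $b$ are exactly the unit flows from $\emptyset$ to $\mathcal U$. They form a polytope of dimension

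$$n2^{n-1}-(2^n-1)=(n-2)2^{n-1}+1.$$

Single-choice probabilities on all choice sets determine $b$ by Möbius inversion. An identifying family must therefore give an injective affine map on this polytope. A choice set $C$ supplies at most $2^{|C|}$ coordinates, so $k$ distinct choice sets supply at most $(k+1)2^{n-1}$. Thus $k\ge n-2$. □

With single choices, $C$ supplies only $|C|-1$ free coordinates. Summed over all nonempty $C$, these equal the dimension above. This recovers the familiar fact that no choice set with two or more items can then be omitted.

Equation (2) also gives efficient estimates of item-level demand.

**Corollary 3.2.** *For depth $D$, $O(D^2(n+\ln(1/\delta))/\varepsilon^2)$ queries on each of these $n+1$ choice sets suffice to estimate $\Pr[i\in X(L,T,s)]$ within $\varepsilon$ for all $i,T,s$, with probability $1-\delta$.*

*Proof.* For $i\in T$, let $\phi(W)=\mathbf 1[|W\cap(T-i)|<s]$. By (2), the desired probability is

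$$\sum_{W\not\ni i}\phi(W)b(W,i)=\sum_{W\subseteq\mathcal U}\phi(W)P(W\mid\mathcal U)-\sum_{W\subseteq\mathcal U-i}\phi(W)P(W\mid\mathcal U-i).$$

Each sum on the right is the mean of $(D+1)\mathbf 1[|X|=s']\phi(X)$, where $X$ is selected from the corresponding choice set with quota $s'$ uniform on $\{0,\dots,D\}$. Apply Hoeffding's inequality and a union bound over $O(n^22^n)$ triples. □

## 4 RANDOM CHOICE SETS

The preceding design spends separate observations on each item. We now use random choice sets, so that each observation informs every prediction. A *$\rho$-random* choice set contains each item independently with probability $\rho$.

### 4.1 An inversion formula

Fix a target $S\subseteq T$. For a selection $X$ from $C$, let

$$v(C,X)=|(X\triangle S)\cap T\cap C|$$

count the offered items of $T$ on which $X$ and $S$ disagree.

Fix also a list $L=(\ell_1,\dots,\ell_m)$ with $m\le D$. Let $L_t=\{\ell_1,\dots,\ell_t\}$ and $V_t=|(L_t\triangle S)\cap T|$ for $0\le t\le m$. Define

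$$G=|\{t:V_t=0\}|,\qquad I=\mathbf 1[G>0],\qquad F=\mathbf 1[V_m=0].$$

Over a random list, $\mathbb EI=P(S\mid T)$ and $\mathbb EF=\Pr[L\cap T=S]$.

Universal choice sets let us estimate $\mathbb EG$. This counts each relevant individual an unknown number of times, depending on how many items outside $T$ lie at a particular place in her list. The next lemma shows that random deletion rescales this nuisance linearly, so it can be cancelled.

**Lemma 4.1.** *Let $S\ne\emptyset$ and let $C$ be $\rho$-random. Suppose that $\Phi(V)=\mathbb E\,\psi(\mathrm{Bin}(V,\rho))$ satisfies $|\Phi(V)-\mathbf 1[V=0]|\le\eta$ for all integers $V\ge0$. Then*

$$A_\rho:=\mathbb E_C\sum_{s=0}^{|L\cap C|}\psi\big(v(C,X(L,C,s))\big)$$

*is within $(2D+1)\eta$ of $\rho(G+I-F)-(I-F)$.*

*Proof.* The selections in the sum are the distinct sets among $L_0\cap C,\dots,L_m\cap C$. The set at index $t\ge1$ repeats its predecessor exactly when $\ell_t\notin C$. With $v_t=v(C,L_t\cap C)$, the sum therefore equals

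$$\sum_{t=0}^m\psi(v_t)-\sum_{t=1}^m\mathbf 1[\ell_t\notin C]\,\psi(v_t).$$

Let $\Delta_t=(L_t\triangle S)\cap T$. Then $v_t=|\Delta_t\cap C|$ has law $\mathrm{Bin}(V_t,\rho)$.

If $\ell_t\notin T$, then $\Delta_{t-1}=\Delta_t$ and neither contains $\ell_t$. Otherwise these sets differ exactly in $\ell_t$. In both cases $|\Delta_t-\ell_t|=\min(V_{t-1},V_t)$. Conditional on $\ell_t\notin C$, the law of $v_t$ is thus $\mathrm{Bin}(\min(V_{t-1},V_t),\rho)$. It follows that

$$A_\rho=\sum_{t=0}^m\Phi(V_t)-(1-\rho)\sum_{t=1}^m\Phi(\min(V_{t-1},V_t)).\tag{3}$$

Replacing $\Phi(V)$ by $\mathbf 1[V=0]$ changes (3) by at most $(2D+1)\eta$. The first sum becomes $G$.

Since $L_t\cap T$ increases with $t$, the indices with $V_t=0$ form an interval. This interval excludes $0$ because $S\ne\emptyset$. The second sum counts its $G$ indices, plus the following index when the interval is nonempty and ends before $m$. That count is $G+I-F$. Finally,

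$$G-(1-\rho)(G+I-F)=\rho(G+I-F)-(I-F).\qquad\square$$

If $\eta=0$ at both rates $\rho$ and $\rho/2$, each with its own function $\psi$, the lemma gives

$$I=A_\rho-2A_{\rho/2}+F.\tag{4}$$

At rate $1$ we can take $\psi(v)=\mathbf 1[v=0]$. At rate $1/2$ we can take $\psi(v)=(-1)^v$, the unbiased estimator for erased data used by Dvir et al. [7]. For full rankings and $S\ne T$, we have $F=0$, so averaging (4) over lists proves (1).

### 4.2 Learning all choice probabilities

**Theorem 4.2.** *For every population of depth $D$,*

$$N=O\!\left(\frac{D^2(n+\ln(1/\delta))}{\varepsilon^2}\right)$$

*non-adaptive queries suffice to estimate every $P(S\mid T,s)$ within $\varepsilon$, simultaneously, with probability $1-\delta$. The queries use only universal and uniformly random choice sets, with quotas at most $D$. Each prediction takes $O(nN)$ operations.*

*Proof.* Each round consists of three independent queries. Store the answers. When a target $(S,T)$ is requested, compute the following statistics for each round.

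| Choice set | Quota $s$ | Statistic |
|---|---|---|
| $\mathcal U$ | uniform on $\{0,\dots,D\}$ | $Y_1=(D+1)\mathbf 1[\lvert X\rvert=s]\,\mathbf 1[X\cap T=S]$ |
| $\frac12$-random $C$ | uniform on $\{0,\dots,D\}$ | $Y_2=(D+1)\mathbf 1[\lvert X\rvert=s]\,(-1)^{v(C,X)}$ |
| $\mathcal U$ | $D$ | $Y_3=\mathbf 1[X\cap T=S]$ |

We have $\mathbb EY_3=\Pr[L\cap T=S]$, which covers target quotas above $|S|$.

Now let $S\ne\emptyset$. Since $|X|=s$ exactly when $s\le|L\cap C|$, we have $\mathbb EY_1=\mathbb E_LA_1$ and $\mathbb EY_2=\mathbb E_LA_{1/2}$. Equation (4) gives

$$\mathbb E[Y_1-2Y_2+Y_3]=P(S\mid T).$$

Both $Y_3$ and $Y_1-2Y_2+Y_3$ are bounded in absolute value by $7D$. Over $N_0$ rounds, each empirical mean has error above $\varepsilon$ with probability at most $2\exp(-N_0\varepsilon^2/(98D^2))$. A union bound over the $3^n$ pairs $S\subseteq T$ finishes the proof. □

Applying the theorem with accuracy $\varepsilon/n$ also learns every single-choice distribution within $\varepsilon$ in total variation.

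The analyst need not control the quota. Suppose that individuals have full rankings and, as in [2, 9], draw their selection size independently of their utilities. Suppose also that each size $1\le s\le|C|$ has a known probability $z(s\mid C)\ge\kappa/n$. Replace the weight $D+1$ by $1/z(s\mid C)$. The term for $s=0$ and the statistic $Y_3=\mathbf 1[S=T]$ can be computed without an answer. The same proof then uses $O(n^3/(\kappa^2\varepsilon^2))$ observations.

### 4.3 A matching lower bound

**Theorem 4.3.** *Every non-adaptive learner that $\varepsilon$-learns depth $D$ makes $\Omega(nD^2/\varepsilon^2)$ queries, whatever choice sets and quotas it uses.*

*Proof.* Let $D'=\min\{D,\lfloor n/2\rfloor+1\}$ and $\gamma=96\varepsilon$. Create $n$ roles: a special role $i$, a set $A$ of $D'-2$ roles, and a set $B$ of $m=n-D'+1\ge n/2$ roles. Assign the roles to items by a uniformly random bijection. Draw independent uniform signs $\theta_y$ for $y\in B$.

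An individual draws $y\in B$ uniformly and orders $A$ uniformly. Her list is:

- $(y,A,i)$ with probability $1/4$;
- $(i,A,y)$ with probability $1/4$;
- otherwise, the order on $A$ with the adjacent pair $\{i,y\}$ inserted in a uniformly random gap, and with $i$ first with probability $(1+\gamma\theta_y)/2$.

All lists have length $D'\le D$. For $B'\subseteq B$,

$$P(\{i\}\mid B'+i)=1-\frac1m\sum_{y\in B'}\left(\frac12-\frac{\gamma\theta_y}4\right).\tag{5}$$

*Learning recovers most signs.* Given the learner's output and the role assignment, choose $\hat\theta$ whose values in (5) are all within $\varepsilon$ of the predictions. If none exists, choose it arbitrarily. When the learner succeeds,

$$\Big|\sum_{y\in B'}(\theta_y-\hat\theta_y)\Big|\le8\varepsilon m/\gamma\quad\text{for all }B'.$$

Apply this to $\{y:\theta_y>\hat\theta_y\}$ and to $\{y:\theta_y<\hat\theta_y\}$. It follows that at most $8\varepsilon m/\gamma=m/12$ signs are wrong. The expected fraction of wrong signs is therefore at most $1/3+1/12=5/12$.

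We now use Assouad's argument [17]. Fix the assignment, the learner's random bits, and all signs except $\theta_y$. Let $\mathrm{TV}_y$ and $\mathrm{KL}_y$ be the total variation distance and the divergence between the data laws for $\theta_y=1$ and $\theta_y=-1$. The probability of guessing $\theta_y$ incorrectly is at least $(1-\mathrm{TV}_y)/2$. Averaging over $y$ and everything fixed gives $\mathbb E\,\mathrm{TV}_y\ge1/6$. By Pinsker's and Jensen's inequalities,

$$\mathbb E\,\mathrm{KL}_y\ge1/18.\tag{6}$$

*One query reveals little.* Reveal also the individual's draw from $B$, which can only increase the divergence. The answer to $(C,s)$ depends on $\theta_y$ only if she drew $y$, both $i$ and $y$ lie in $C$, and $1\le s\le a+1$, where $a=|A\cap C|$.

In that case, the events $X\cap\{i,y\}=\{i\}$ and $X\cap\{i,y\}=\{y\}$ have probabilities

$$\frac14+\frac{1+\gamma\theta_y}{4(a+1)}\qquad\text{and}\qquad\frac14+\frac{1-\gamma\theta_y}{4(a+1)}.$$

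The other two possibilities have probabilities independent of $\theta_y$. Given $X\cap\{i,y\}$, the rest of $X$ is a uniform subset of $A\cap C$ of the required size. Bounding the divergence by the $\chi^2$-divergence, the query contributes at most

$$\frac{2\gamma^2}{m}\cdot\frac{\mathbf 1[i,y\in C]}{(a+1)^2}\le\frac{4\gamma^2}{m}\cdot\frac{\mathbf 1[i,y\in C]}{(a+1)(a+2)}.\tag{7}$$

Since the learner is non-adaptive, $C$ is independent of the assignment. Condition on the set $Q$ of items that receive the roles $A\cup\{i,y\}$, and let $c=|Q\cap C|$. Both $i$ and $y$ lie in $C$ with probability $c(c-1)/(D'(D'-1))$, and then $a+2=c$. So (7) has mean at most $4\gamma^2/(mD'(D'-1))$.

Summing over $N$ queries and using (6) gives

$$N\ge\frac{mD'(D'-1)}{72\gamma^2}=\Omega(nD^2/\varepsilon^2).\qquad\square$$

## 5 SMALL SUBSETS

We now restrict all queries to quotas at most $d$, where $1\le d\le D$. Choice sets remain unrestricted, and the learner must still predict at every quota.

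### 5.1 Non-adaptive designs

With sparser random choice sets, a small quota usually covers all acceptable items on offer. Exact inversion then has large coefficients, so we use the Poisson smoothing of Orlitsky, Suresh, and Wu [14]; see also [15].

**Theorem 5.1.** *If $8\sqrt{D\ln(40D/\varepsilon)}\le d\le D$, then $n(D/\varepsilon)^{O(D/d)}$ non-adaptive queries with quotas at most $d$ suffice to $\varepsilon$-learn depth $D$.*

*Proof.* Set $\eta=\varepsilon/(40D)$, $\rho=d/(2D)$, and $r=2\ln(1/\eta)$. Let $J$ be Poisson with mean $r$. For $\sigma\in\{\rho,\rho/2\}$, put $t=(1-\sigma)/\sigma\ge1$ and

$$\psi_\sigma(v)=(-t)^v\Pr[J\ge v].$$

Then $|\psi_\sigma(v)|\le\mathbb E\,t^J=e^{r(t-1)}\le M$, where $M=\eta^{-8D/d}$. Also $\psi_\sigma(0)=1$, and for $V\ge1$,

$$
\begin{aligned}
\mathbb E\,\psi_\sigma(\mathrm{Bin}(V,\sigma))&=(1-\sigma)^V\,\mathbb E\sum_{v=0}^J(-1)^v\binom Vv\\
&=(1-\sigma)^V\,\mathbb E\,(-1)^J\binom{V-1}J=(1-\sigma)^Ve^{-r}\mathcal L_{V-1}(r).
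\end{aligned}
$$

Here $\mathcal L_k(r)=\sum_j\binom kj(-r)^j/j!$ is the Laguerre polynomial, which satisfies $|\mathcal L_k(r)|\le e^{r/2}$ for $r\ge0$ [1, §22.14]. Thus $\psi_\sigma$ meets the hypothesis of Lemma 4.1 with error $\eta$.

For each $\sigma$, query a $\sigma$-random choice set with quota $s$ uniform on $\{0,\dots,d\}$, and record

$$Y_\sigma=(d+1)\mathbf 1[|X|=s]\,\psi_\sigma(v(C,X)).$$

Also query a $\rho$-random choice set with quota $d$, and record $Y'=\psi_\rho(v(C,X))$. We use $Y'$ to estimate $\Pr[L\cap T=S]$. For $S\ne\emptyset$, we use $Y_\rho-2Y_{\rho/2}+Y'$ to estimate $P(S\mid T)$.

When $|L\cap C|\le d$, averaging $Y_\sigma$ over $s$ gives the complete sum in Lemma 4.1, and the third query returns $L\cap C$. For fixed $L$, the count $v(C,L\cap C)$ in that query has law $\mathrm{Bin}(V_m,\rho)$.

Since $\mathbb E|L\cap C|\le d/2$, a Chernoff bound gives $\Pr[|L\cap C|>d]\le e^{-d/6}$. On this event, each sum loses at most $D$ terms, and $Y'$ changes by at most $2M$. Each estimator therefore has bias at most

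$$3(2D+1)\eta+\eta+(3D+2)Me^{-d/6}.$$

The assumption on $d$ implies $d/6\ge(9D/d)\ln(1/\eta)$, so $Me^{-d/6}\le\eta$. The bias is then at most $15D\eta<\varepsilon/2$. Both estimators are bounded by $7DM$. Hoeffding's inequality and a union bound show that $O(nD^2M^2/\varepsilon^2)$ rounds suffice. □

The exponent $D/d$ is necessary. We use the moment-matching method, in the form described by Wu and Yang [18].

**Theorem 5.2.** *There is an absolute constant $c>0$ such that, if $\sqrt{D\ln(1/\varepsilon)}\le d\le D/10^4$, every non-adaptive learner that $\varepsilon$-learns depth $D$ with quotas at most $d$ makes at least $\frac1{12}(1/\varepsilon)^{cD/d}$ queries.*

*Proof.* Set

$$m=\Big\lfloor\frac{D-1}2\Big\rfloor,\qquad a=\ln\frac1\varepsilon,\qquad K=\Big\lfloor\frac{am}{1500d}\Big\rfloor,\qquad\Lambda=\frac{a+16K^2/a}m.$$

The assumptions give $a\le K\le d/3000$ and $K\ge aD/(9000d)$. Hence $\Lambda\le17K^2/(am)\le K/(88d)<1$.

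*Two distributions with matching moments.* No polynomial $p$ of degree at most $K$ approximates $(1-\lambda)^m$ within $\varepsilon$ on $[0,\Lambda]$. Indeed, such a polynomial would satisfy $|p|\le2\varepsilon$ on $[a/m,\Lambda]$. The extremal property of the Chebyshev polynomial $T_K$, with $T_K(1+x)\le e^{K\sqrt{2x}}$, would give

$$|p(0)|\le2\varepsilon\,T_K\Big(1+\frac{a^2}{8K^2}\Big)\le2\varepsilon e^{a/2}\le\frac15.$$

This contradicts $p(0)\ge1-\varepsilon$.

For a continuous function on an interval, twice the best degree-$K$ uniform approximation error equals the largest difference of its means under two distributions with the same first $K$ moments [18]. We obtain distributions $\nu_0,\nu_1$ on $[0,\Lambda]$ with matching moments through order $K$, under which the means of $(1-\lambda)^m$ differ by more than $2\varepsilon$.

*Two populations.* Fix an item $i$. Split $2m$ other fixed items uniformly into equal parts $A$ and $B$. In population $h\in\{0,1\}$, an individual draws $\lambda\sim\nu_h$. She activates all of $A$, and each item of $B$ independently with probability $\lambda$. She lists the active items in increasing order of independent uniform scores in $[0,1]$, and then lists $i$.

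Since $P(\{i\}\mid B+i)=\mathbb E(1-\lambda)^m$, a successful learner distinguishes the populations. For each split, the two data laws must have total variation distance at least $1/3$.

*The distance for one query.* Fix $(C,s)$. Let $C'=C\cap(A\cup B)$ and $\tau=\min\{1,8d/|C'|\}$, with $\tau=1$ if $C'$ is empty. Let $O$ be the ordered list of active items of $C'$ with score at most $\tau$. Then $O$ determines the answer if $\tau=1$ or $|O|\ge d$.

Suppose $\tau<1$. By Hoeffding's inequality for sampling without replacement, the split satisfies $|A\cap C'|\ge|C'|/4$ except with probability $e^{-d}$. For such a split, $|O\cap A|$ is binomial with mean at least $2d$. Hence $\Pr[|O|<d]\le e^{-d/4}$ in either population.

Given $R=|O\cap B|$, the law of $O$ does not depend on $h$. Given $\lambda$, we have $R\sim\mathrm{Bin}(k,\tau\lambda)$, where $k=|B\cap C'|$ and $k\tau\le8d$. Moreover,

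$$\Pr[R=j]=\sum_{u\ge j}(-1)^{u-j}\binom uj\binom ku\tau^u\,\mathbb E\lambda^u.$$

The terms with $u\le K$ agree in the two populations. The distance between the two laws of $R$ is therefore at most

$$\sum_{u>K}\frac{(16d\Lambda)^u}{u!}\le\sum_{u>K}\Big(\frac{16e\,d\Lambda}K\Big)^u\le2^{-K}.$$

Averaged over the split, the distance for one answer is at most $2^{-K}+2e^{-d/4}+e^{-d}\le4\cdot2^{-K}$. The queries are independent of the split, so $N$ queries give average distance at most $4N2^{-K}$. Thus $N\ge2^K/12$. □

### 5.2 Adaptive designs

An adaptive learner might discover the set $A$ above and remove it. To handle adaptivity, we hide a parity in the population, a familiar device from statistical query lower bounds [12].

**Theorem 5.3.** *Suppose a possibly adaptive learner $\varepsilon$-learns depth $D$ with $N$ queries of quota at most $d$. Let $r\ge1$ be an integer with $2^r<1/(4\varepsilon)$.*

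*(i) If $D=n$ and $r\le n-1$, then $N\ge\frac89\left(\frac{n-1}{3(d+r)}\right)^r$.*

*(ii) If $d\le r\le\min\{D-1,(n-1)/2\}$, then $N\ge\frac89\,2^{-r}\left(\frac{n-1}{2r}\right)^{r-d}$.*

*Proof.* In each part, a base population is generated from a random seed, with expectation denoted $\mathbb E_0$. We choose a random index $\omega$ and a sign function $f_\omega$ of the seed with $\mathbb E_0f_\omega=0$. Population $\omega$ reweights the seed by $1+f_\omega/2$. Some choice probability will be $2^{-r}$ in the base population and $\frac322^{-r}$ in population $\omega$. These values differ by more than $2\varepsilon$.

Suppose every allowed query satisfies

$$\mathbb E_\omega\mathbb E_0\big[h_\omega(X)^2\big]\le\beta,\qquad\text{where }h_\omega(X)=\mathbb E_0[f_\omega\mid X].\tag{8}$$

An answer has likelihood ratio $1+h_\omega/2$. Since $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$, the divergence of its base law from its law under $\omega$ is at most $\mathbb E_0h_\omega^2/4$.

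Under the base population, the learner's queries do not depend on $\omega$. The chain rule therefore bounds the average divergence between transcripts by $N\beta/4$. Successful learning forces transcript distance at least $1/3$ for each $\omega$, and hence divergence at least $2/9$. Thus $N\ge8/(9\beta)$. It remains to establish (8).

*(i)* Give a special item $i$ the score $1/2$. Give the other items independent uniform scores $\xi_j\in[0,1]$, and rank by increasing score. For a uniform $r$-subset $R$ of $\mathcal U-i$, let

$$f_R=\prod_{j\in R}\operatorname{sign}(\xi_j-1/2).$$

The probability $P(\{i\}\mid R+i)$ takes the two required values.

For a query $(C,s)$, let $k=|C-i|$. Reveal the first $\min(d,k)$ items of $C-i$ together with their scores. This information determines $X$, so by Jensen's inequality it suffices to bound (8) conditional on it. Let $\tau$ be the $d$th smallest score in $C-i$ if $k>d$, and let $\tau=0$ otherwise.

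Conditionally, the scores are independent. Let $w_j$ be the conditional mean of $\operatorname{sign}(\xi_j-1/2)$. Items outside $C$ have $w_j=0$. Unrevealed items of $C-i$ are uniform on $(\tau,1]$ and have $w_j^2\le2\tau$. Hence $\sum_jw_j^2\le d+2k\tau$. Maclaurin's inequality gives

$$\mathbb E_R\prod_{j\in R}w_j^2\le\Big(\frac{d+2k\tau}{n-1}\Big)^r.$$

For $k>d$, the order statistic $\tau$ satisfies

$$\mathbb E\tau^r=\prod_{u=0}^{r-1}\frac{d+u}{k+1+u}\le\Big(\frac{d+r}k\Big)^r.$$

By Minkowski's inequality, (8) holds with $\beta=(3(d+r)/(n-1))^r$.

*(ii)* Take disjoint groups $G_1,\dots,G_r\subseteq\mathcal U-i$, each of size $g=2\lfloor(n-1)/(2r)\rfloor\ge(n-1)/(2r)$. The base list is $(\ell_1,\dots,\ell_r,i)$, with independent uniform $\ell_j\in G_j$. Independently on each group, choose a uniform balanced sign function $\chi$, and set $f_\chi=\prod_j\chi(\ell_j)$. For $T=\{i\}\cup\{x:\chi(x)=-1\}$, the probability $P(\{i\}\mid T)$ takes the two required values.

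Each answer to a query either fixes $\ell_j$, requires $\ell_j\notin C$, or leaves $\ell_j$ unrestricted. The last case occurs when the quota was filled before position $j$. The seeds producing a given answer thus form a product set $R_1\times\dots\times R_r$, of probability $g^{-r}\prod_j|R_j|$.

On this set, $h_\chi$ is the product of the averages of $\chi$ over the $R_j$. Distinct signs within a group are negatively correlated, so $\mathbb E_\chi h_\chi^2\le\prod_j|R_j|^{-1}$. Each possible answer therefore contributes at most $g^{-r}$ to (8).

For a fixed query, the answer is determined by its at most $d$ items other than $i$. There are at most $\sum_{u\le d}\binom rug^u\le2^rg^d$ possibilities. We may take $\beta=2^rg^{d-r}$. □

For fixed $D$ and fixed $\varepsilon<2^{-D-1}$, part (ii) with $r=D-1$ shows that single choices require $\Omega(n^{D-2})$ observations. Theorem 4.2 uses $O(n)$, with subsets of size at most $D$. For unrestricted populations, we obtain the following threshold.

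**Corollary 5.4.** *Let $D=n$ and $\varepsilon=1/n$, and restrict quotas to at most $d=d(n)$.*

*(i) Polynomially many queries suffice, adaptively or non-adaptively, if and only if $d=\Omega(n)$.*

*(ii) For $14\sqrt{n\ln n}\le d\le n$, the non-adaptive sample complexity is $n^{\Theta(n/d)}$.*

*Proof.* Theorem 5.1 gives both upper bounds. For (i), apply Theorem 5.3(i) with $r=\lfloor\log_2n\rfloor-3$. The resulting bound is superpolynomial along every sequence with $d/n\to0$. For (ii), apply Theorem 5.2 when $d\le n/10^4$ and Theorem 4.3 otherwise. □

## 6 RELATED WORK

Benson, Kumar, and Tomkins [2] fit a parametric subset model by maximum likelihood. Their model includes bundle corrections, while ours includes arbitrary heterogeneity in item utilities. Our behavioral assumption is due to Falmagne and Regenwetter [9]. Regenwetter and Grofman [16] use it to study what approval ballots from one fixed choice set reveal about social orderings. Our results rely on varying the choice set as well.

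Block and Marschak [3] and Falmagne [8] characterize random utility through single choices, and Fiorini [11] gives the flow interpretation used in Section 3. Farias, Jagabathula, and Shah [10] develop nonparametric prediction from limited choice data.

The closest learning result is that of Chierichetti et al. [4]. They show that single-choice probabilities on sets of size up to $\Theta(\sqrt n)$ are necessary and sufficient for prediction on all sets with small constant error. Their learner uses exponentially many queries, whereas multinomial logit can be learned with nearly linearly many [5]. If individuals report full rankings, a polynomial-size sample already approximates the population [6]. We obtain a polynomial guarantee without observing any order within a selection.

Our estimators borrow from lossy population recovery [7, 13, 15] and from the smoothing method of [14]. In population recovery, erasing a coordinate leaves the others unchanged. Here, deleting an item can promote another into the selection, and the target depends on an order that is never observed. Lemma 4.1 and the cancellation in (4) address these two differences.

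## 7 DISCUSSION

With additive utilities and independently set quotas, unordered subset choices make arbitrary preference heterogeneity learnable on all choice sets. Universal and uniformly random choice sets together form an optimal non-adaptive design, up to constant factors.

Three questions remain. First, we do not know the optimal adaptive rates. Second, our algorithm returns a predictor, and we do not know whether a matching distribution over lists can be found in polynomial time. Third, our guarantees exclude true complementarities. Equation (1) is a testable consequence of the model, so a violation cannot be explained by correlated item utilities alone. It would be useful to know which sparse bundle corrections can be learned alongside unrestricted heterogeneity.
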